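# A Short Proof of the Almost-Complete Rate in Spatio-Functional Local Linear Expectile Regression, with Corrected Conditions on the Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract:** Laksaci, Bouzebda, Alshahrani, Litimein and Mechab stated an almost-complete convergence rate for the local linear expectile estimator built from a strongly mixing functional random field. We give a short proof of this rate under their hypotheses, supplemented by two numerical inequalities between the exponents in those hypotheses. Some supplement is unavoidable, because the printed statement fails even for independent data. For each choice of the lattice dimension and of the mixing, joint small-ball and moment exponents, we show that the original statement is either false or contained in our theorem. The proof reduces the problem deterministically to five scalar sums and controls them by one elementary inequality. It needs no Bahadur representation, covering argument or coupling.

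**Keywords:** functional data; expectile; local linear estimation; mixing random field; complete convergence

## 1. Introduction

Expectiles were introduced by Newey and Powell [1] as minimizers of an asymmetric quadratic loss. For functional regressors, the kernel methodology is presented in [2] and its local linear version in [3]. Kernel estimators of the conditional expectile are studied in [4] and, for spatial data, in [5]. Ref. [6] treats the local linear expectile estimator through a Bahadur representation. For recent work on local linear mean regression with mixing functional series, see [7].

The spatial local linear expectile estimator is the subject of Laksaci et al. [8]. Their proof of its rate, the only one known to us, linearizes the score uniformly over a ball of parameters. It combines a quoted localization lemma, a covering of that ball, three oscillation terms, and a coupling of spatial blocks with independent copies.

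In this paper, we obtain the same rate in two steps. First, the score has slope at least $\min(p,1-p)$ everywhere. The error is therefore controlled by the design matrix and the score at one deterministic point. Second, the resulting sums satisfy an exponential inequality, which we prove by a short induction over blocks. The only non-elementary result quoted in the proof is Davydov's covariance inequality.

Both steps have antecedents. The strong convexity of the expectile loss is well known and is exploited in other settings in [9,10]. The spatial blocks are those of Tran [11]. Dedecker, Gouëzel and Merlevède [12] (Proposition 1.11) avoid coupling for sequences by controlling the first two conditional moments of each block through two-point mixing coefficients. We adapt their idea to the lattice, with a direct induction in place of their martingale inequality. Related inequalities appear in [13,14].

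Theorem 1 of [8] cannot be proved exactly as printed, since Example 1 below contradicts it. We therefore add two inequalities between its exponents, displayed in (6). Proposition 1 shows that they exclude no choice of the dimension and of the mixing, joint small-ball and moment exponents for which the printed statement is true.

Section 2 describes the model and Section 3 lists the hypotheses. Section 4 states the theorem and reduces it to four lemmas, which are proved in Appendix A. Section 5 and Appendix B contain the counterexamples, which play no part in the proof of the theorem. Section 6 concludes.

## 2. Methodology

### 2.1. The Random Field

Let $(X_{\mathbf i},Y_{\mathbf i})$, $\mathbf i\in\mathbb Z^N$, be identically distributed pairs in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space. They are observed on
$$I_{\mathbf n}=\prod_{j=1}^N\{1,\dots,n_j\},\qquad n=n_1\cdots n_N .$$
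The index $\mathbf n$ tends to infinity with bounded ratios $n_j/n_k$. The letters $c,C$ denote positive constants that do not depend on $\mathbf n$ and may change from line to line.

For a finite set of sites $A$, let $\mathfrak F(A)$ be the $\sigma$-field generated by the pairs indexed by $A$. Throughout, we assume that
$$\sup_{E\in\mathfrak F(A),\,E'\in\mathfrak F(A')}|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|\le C\min(|A|,|A'|)\,\psi(\operatorname{dist}(A,A')),\tag{1}$$
where $\psi$ is nonincreasing and, for some $\delta>0$,
$$\sum_{i\ge1}i^\delta\psi(i)<\infty.\tag{2}$$
Since $\psi(r)\sum_{i\le r}i^\delta$ is then bounded, we have
$$\psi(r)\le Cr^{-Nb}\quad(r\ge1),\qquad\text{where } b=\frac{\delta+1}{N}.\tag{3}$$

Davydov's inequality [15] reads as follows. If $U$ and $U'$ are measurable with respect to two $\sigma$-fields with strong mixing coefficient $\tau$, then
$$|\operatorname{Cov}(U,U')|\le12\,\tau^{1-2/r}\|U\|_r\|U'\|_r,\qquad 2<r\le\infty.\tag{4}$$

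### 2.2. The Expectile and Its Estimator

Fix $x\in\mathcal F$ and $p\in(0,1)$, and put
$$\mathcal L_p(t)=|p-\mathbb 1_{\{t\le0\}}|\,t^2,\qquad s(t)=\tfrac12\mathcal L_p'(t)=pt_+-(1-p)t_- .$$
The conditional expectile $\theta=EXP_p(x)$ is the solution of $\mathbb E[s(Y-\theta)\mid X=x]=0$. Its estimator is $\widehat{EXP}_p(x)=\widehat\beta_1$, where $(\widehat\beta_1,\widehat\beta_2)$ is any minimizer of
$$\sum_{\mathbf i\in I_{\mathbf n}}\mathcal L_p\big(Y_{\mathbf i}-\beta_1-\beta_2\,\alpha(X_{\mathbf i},x)\big)\,\mathcal E_{\mathbf i},\qquad \mathcal E_{\mathbf i}=\mathcal E\big(d(x,X_{\mathbf i})/\lambda\big).\tag{5}$$
Here $\mathcal E$ is a kernel, $\alpha$ is a locating function, and $\lambda=\lambda_{\mathbf n}\to0$ is the bandwidth.

## 3. Hypotheses and Notation

We write $U_{\mathbf n}=O_{a.co.}(r_{\mathbf n})$ if $\sum_{\mathbf n}\mathbb P(|U_{\mathbf n}|>Cr_{\mathbf n})<\infty$ for some $C$. Probabilities of order $n^{-1-\eta}$ with $\eta>0$ are summable, because $\sum_{\mathbf n}n^{-1-\eta}\le(\sum_{j\ge1}j^{-1-\eta})^N$.

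Let $B(x,r)$ be the open ball, and set
$$\varphi_x(r)=\mathbb P(X\in B(x,r)),\quad \Gamma_1(t|z)=\mathbb E[(Y-t)_-\mid X=z],\quad \Gamma_2(t|z)=\mathbb E[(Y-t)_+\mid X=z].$$
The following hypotheses come from [8].

**(C1)** We have $\varphi_x(r)>0$ for $r>0$. As $r\to0$, $\varphi_x(tr)/\varphi_x(r)\to\chi_x(t)$ for each $t\in[0,1]$, and
$$\sup_{z\in B(x,r)}|\alpha(z,x)-d(x,z)|=o(r).$$

**(C2)** There are $k_j,k_j'>0$ such that, for $z_1,z_2$ near $x$ and all real $t_1,t_2$,
$$|\Gamma_j(t_1|z_1)-\Gamma_j(t_2|z_2)|\le C\big(d(z_1,z_2)^{k_j}+|t_1-t_2|^{k_j'}\big),\qquad j=1,2.$$

**(C3)** There are $1<a<\delta/N$ and $q>4$ such that, for all $\mathbf i\ne\mathbf j$,
$$\mathbb P\big(X_{\mathbf i},X_{\mathbf j}\in B(x,\lambda)\big)\le C\varphi_x(\lambda)^{1+1/a},$$
and, almost surely,
$$\mathbb E\big[|Y_{\mathbf i}Y_{\mathbf j}|\mid X_{\mathbf i},X_{\mathbf j}\big]\le C,\qquad \mathbb E\big[|Y_{\mathbf i}|^q\mid X_{\mathbf i}\big]\le C.$$

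**(C4)** The kernel is nonnegative, vanishes outside $(-1,1)$, and is differentiable on that interval. The following matrix is well defined and positive definite:
$$D=\Big(\mathcal E(1^-)-\int_0^1\big(t^{j+k}\mathcal E(t)\big)'\chi_x(t)\,dt\Big)_{j,k\in\{0,1\}}.$$

**(C5)** For some $\mathcal V_0>0$, we have $\varphi_x(\lambda)\ge c\,n^{\gamma-1}$, where $\gamma=5N/\delta+\mathcal V_0$.

Since $\varphi_x\le1$, (C5) forces $\delta>5N$, and hence $b>5$.

**Remark 1.** We fix some conventions that [8] leaves open.

- The constant $\delta$ is not defined there, and the exponent in (2) is printed as $a$. We take $\delta$ to be the mixing exponent. Example 1 has independent data and does not depend on this reading.
- The common law of the pairs, the convergence $\lambda\to0$ and the integrability of $\mathcal E'$ are implicit there and are assumed here. As $d\ge0$, the integrals in $D$ run over $[0,1]$.
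- Ref. [8] also assumes a first-order expansion of $EXP_p$, a two-sided comparison of $|\alpha|$ with $d$, that $\Gamma_j(\cdot|x)\in C^1$, and that a function $G_p$ has negative derivative at $\theta$. Here $G_p$ must be read as the mean score, since the mean loss has zero derivative at $\theta$. Our proof needs none of these assumptions, and our counterexamples satisfy all of them.

## 4. Main Results

The two additional inequalities are
$$a\le b-1\qquad\text{and}\qquad \gamma>\gamma_*:=\frac{2}{q-2}\Big(1+\frac{2(q-1)}{b+1}\Big).\tag{6}$$

**Theorem 1.** *Assume (1), (2), (C1)–(C5) and (6). Then, with $\kappa=\min(k_1,k_2,k_1',k_2')$,*
$$\big|\widehat{EXP}_p(x)-EXP_p(x)\big|=O(\lambda^\kappa)+O_{a.co.}\Bigg(\sqrt{\frac{\ln n}{n\varphi_x(\lambda)}}\Bigg).\tag{7}$$

**Remark 2.** The first inequality in (6) follows from (C3) when $N=1$. In general, it is the condition under which (2) yields $\sum_{\mathbf i\in\mathbb Z^N}\|\mathbf i\|^{Na}\psi(\|\mathbf i\|)<\infty$, a bound already used in the proof of Lemma 2 of [8]. The second holds for every $\mathcal V_0>0$ when $q\ge6+2\delta/N$. In particular, it is no restriction for bounded responses.

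To prove the theorem, write
$$\varphi=\varphi_x(\lambda),\quad B=B(x,\lambda),\quad m=n\varphi,\quad \varepsilon=\sqrt{\frac{\ln n}{m}},\quad V_{\mathbf i}=\begin{pmatrix}1\\ \alpha(X_{\mathbf i},x)/\lambda\end{pmatrix},$$
and define
$$S_{\mathbf n}=\frac1m\sum_{\mathbf i\in I_{\mathbf n}}\mathcal E_{\mathbf i}V_{\mathbf i}\,s(Y_{\mathbf i}-\theta),\qquad D_{\mathbf n}=\frac1m\sum_{\mathbf i\in I_{\mathbf n}}\mathcal E_{\mathbf i}V_{\mathbf i}V_{\mathbf i}^\top .$$
By (C5), $m\ge cn^\gamma$ and $\varepsilon\to0$. The weight $\mathcal E_{\mathbf i}$ is bounded and vanishes unless $X_{\mathbf i}\in B$. By (C1), $\|V_{\mathbf i}\|\le C$ on that event for large $n$. The theorem rests on the following lemmas.

**Lemma 1.** *If the kernel is nonnegative, then for every sample the vector $h=(\widehat\beta_1-\theta,\ \lambda\widehat\beta_2)^\top$ satisfies*
$$\min(p,1-p)\,h^\top D_{\mathbf n}h\le h^\top S_{\mathbf n}.$$

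**Lemma 2.** *Under (C1), (C2) and (C4), $\mathbb ES_{\mathbf n}=O(\lambda^\kappa)$ and $\mathbb ED_{\mathbf n}\to D$.*

**Lemma 3.** *Assume (1) and (2). Let $\ell\ge1$ be an integer and $L=\ell^N$. For each $\mathbf i$, let $\xi_{\mathbf i}$ be a centered function of $(X_{\mathbf i},Y_{\mathbf i})$ with $|\xi_{\mathbf i}|\le1/L$. Suppose that $\operatorname{Var}(\sum_{\mathbf i\in Q}\xi_{\mathbf i})\le v|Q|$ whenever $Q\subset I_{\mathbf n}$ and $|Q|\le L$. Then, for $u>0$,*
$$\mathbb P\Big(\Big|\sum_{\mathbf i\in I_{\mathbf n}}\xi_{\mathbf i}\Big|\ge2^Nu\Big)\le2^{N+1}e^{nv-u}+CnL^{-b-1},$$
*where $C$ depends only on $N$ and the constants in (1) and (3).*

**Lemma 4.** *Assume (1), (2), (C3), (C5) and (6). Let $Z_{\mathbf i}$ be a function of $(X_{\mathbf i},Y_{\mathbf i})$, possibly depending on $\mathbf n$, with $|Z_{\mathbf i}|\le C(1+|Y_{\mathbf i}|)\mathbb 1_B(X_{\mathbf i})$. Then*
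$$\frac1m\sum_{\mathbf i\in I_{\mathbf n}}(Z_{\mathbf i}-\mathbb EZ_{\mathbf i})=O_{a.co.}(\varepsilon).$$

**Proof of Theorem 1.** Let $\nu>0$ be the least eigenvalue of $D$. Apply Lemma 4 to the two coordinates of $S_{\mathbf n}$ and the three distinct entries of $D_{\mathbf n}$, and use Lemma 2. Outside events with summable probabilities, $\|S_{\mathbf n}\|\le C(\lambda^\kappa+\varepsilon)$ and the least eigenvalue of $D_{\mathbf n}$ is at least $\nu/2$. Lemma 1 and the Cauchy–Schwarz inequality then give
$$|\widehat\beta_1-\theta|\le\|h\|\le\frac{2\|S_{\mathbf n}\|}{\nu\min(p,1-p)}\le C(\lambda^\kappa+\varepsilon).\qquad\square$$

## 5. Necessity of the Conditions on the Exponents

In the counterexamples we take
$$\mathcal F=[0,1],\quad d(z,z')=|z-z'|,\quad\alpha(z,z')=z-z',\quad x=0,\quad p=\tfrac12,\quad\mathcal E=\mathbb 1_{(-1,1)}.$$
At each site, $Y_{\mathbf i}$ is independent of $X_{\mathbf i}$ and has a continuous symmetric law. Thus $EXP_p\equiv0$, and (C2) holds with all exponents equal to $1$. When $D_{\mathbf n}$ is invertible,
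$$\widehat\beta_1=\sum_{\mathbf i}w_{\mathbf i}Y_{\mathbf i},\qquad w_{\mathbf i}=m^{-1}\mathcal E_{\mathbf i}\,(1,0)D_{\mathbf n}^{-1}V_{\mathbf i}.\tag{8}$$

**Example 1.** Let $N=1$ and let the pairs be independent. Take $X$ uniform, $\mathbb P(|Y|>y)=y^{-5}$ for $y\ge1$, and $\lambda=n^{-1/2}$. All hypotheses of [8] hold with $\delta=20$, $a=2$, $q=9/2$ and $\mathcal V_0=1/4$. Here $m=\sqrt n$, and the rate in (7) is $n^{-1/4}\sqrt{\ln n}$.

The first row of $D^{-1}$ is $(4,-6)$, and $D_{\mathbf n}\to D$ in probability by Chebyshev's inequality. Hence, with probability tending to one, at least $m/4$ indices have $X_i<\lambda/2$ and $w_i\ge1/(2m)$. Given such regressors, one of these indices has $|Y_i|>n^{3/10}$ with probability at least
$$1-(1-n^{-3/2})^{m/4}\ge c/n.$$
With probability at least $1/2$, a sum with independent fair signs is at least as large in modulus as its largest term. Therefore
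$$\mathbb P\big(|\widehat\beta_1|\ge n^{-1/5}/2\big)\ge c/n$$
for large $n$, and (7) fails.

Dependent examples give the exact thresholds.

**Proposition 1.** *Let $N\ge1$, $1<a<\delta/N$, $q>4$ and $5N/\delta<\gamma<1$. Suppose that $a>b-1$ or $\gamma<\gamma_*$. Then there are a strictly stationary field and a bandwidth that satisfy (1), (2) and (C1)–(C5) with these exponents, and for which (7) fails with $p=1/2$ and $\kappa=1$.*

Now fix $(N,\delta,a,q)$ with $\delta>5N$. The statement in [8] allows every $\mathcal V_0>0$. If $a\le b-1$ and $5N/\delta\ge\gamma_*$, then (6) always holds, and Theorem 1 gives that statement in full. Otherwise, Proposition 1 with a small $\mathcal V_0$ refutes it.

## 6. Concluding Remarks

The rate (7) requires no uniform control of the score and no differentiability of its mean. The global lower bound on the slope of $s$ replaces both, and the spatial dependence enters only through five sums. The conditions (6) reflect two distinct obstructions. If $a>b-1$, clusters of regressors near $x$ can inflate the error. If $\gamma<\gamma_*$, large responses can occur too often for the error probabilities to be summable. For a prescribed $\mathcal V_0$, we have not decided the boundary case $\gamma=\gamma_*$, nor whether (6) is necessary when $\gamma=1$.

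## Appendix A

**Proof of Lemma 1.** The criterion (5) is continuously differentiable, so its minimizers satisfy
$$\sum_{\mathbf i}\mathcal E_{\mathbf i}V_{\mathbf i}\,s(Y_{\mathbf i}-\theta-V_{\mathbf i}^\top h)=0.$$
The function $s$ is continuous with slopes $p$ and $1-p$. Thus $t\,[s(y)-s(y-t)]\ge\min(p,1-p)\,t^2$ for all $y,t$, and
$$h^\top S_{\mathbf n}=\frac1m\sum_{\mathbf i}\mathcal E_{\mathbf i}\,(V_{\mathbf i}^\top h)\big[s(Y_{\mathbf i}-\theta)-s(Y_{\mathbf i}-\theta-V_{\mathbf i}^\top h)\big]\ge\min(p,1-p)\,h^\top D_{\mathbf n}h.\qquad\square$$

**Proof of Lemma 2.** The function
$$z\mapsto\mathbb E[s(Y-\theta)\mid X=z]=p\,\Gamma_2(\theta|z)-(1-p)\,\Gamma_1(\theta|z)$$
vanishes at $x$. By (C2), it is $O(\lambda^\kappa)$ uniformly on $B$, which gives the first assertion.

Put $R=d(x,X)/\lambda$ and $g(t)=t^{j+k}\mathcal E(t)$. By (C1), the $(j,k)$ entry of $\mathbb ED_{\mathbf n}$ is $\varphi^{-1}\mathbb Eg(R)+o(1)$. On $\{R<1\}$ we have $g(R)=g(1^-)-\int_R^1g'$, so Fubini's theorem gives
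$$\frac{\mathbb Eg(R)}{\varphi}=\mathcal E(1^-)-\int_0^1g'(t)\,\frac{\varphi_x(t\lambda)}{\varphi_x(\lambda)}\,dt .$$
By dominated convergence, this tends to the $(j,k)$ entry of $D$. $\square$

**Proof of Lemma 3.** Partition $I_{\mathbf n}$ into the blocks $I_{\mathbf n}\cap(\ell\mathbf z+\{1,\dots,\ell\}^N)$, $\mathbf z\in\mathbb Z^N$. Sort them into $2^N$ classes by the parities of the coordinates of $\mathbf z$. The blocks $Q_1,\dots,Q_K$ of one class are at mutual distance at least $\ell$. Put
$$U_j=\sum_{\mathbf i\in Q_j}\xi_{\mathbf i},\qquad\mathcal G_j=\mathfrak F(Q_1\cup\dots\cup Q_j),\qquad\Delta_j=\big(\mathbb E[U_j+U_j^2\mid\mathcal G_{j-1}]-\mathbb EU_j^2\big)_+ ,$$
with $\mathcal G_0$ trivial.

Since $\mathbb EU_j=0$, we have $\mathbb E\Delta_j=\operatorname{Cov}(U_j+U_j^2,\mathbb 1_{\{\Delta_j>0\}})$. Expand $U_j+U_j^2$ into terms $\xi_{\mathbf i}$ and $\xi_{\mathbf i}\xi_{\mathbf i'}$. Each involves at most two sites, so (1), (3) and (4) with $r=\infty$ give
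$$\mathbb E\Delta_j\le C\psi(\ell)\Big(\frac{|Q_j|}{L}+\frac{|Q_j|^2}{L^2}\Big)\le C|Q_j|L^{-b-1}.\tag{A1}$$

For $0\le j\le K$, let
$$W_j=\exp\Big(-u+\sum_{k\le j}U_k+\sum_{k>j}\mathbb EU_k^2\Big).$$
As $|U_j|\le1$ and $e^t\le1+t+t^2$ on $[-1,1]$,
$$\mathbb E[e^{U_j}\mid\mathcal G_{j-1}]\le1+\mathbb EU_j^2+\Delta_j\le(1+\Delta_j)\,e^{\mathbb EU_j^2}.$$
Hence $\mathbb E[W_j\mid\mathcal G_{j-1}]\le(1+\Delta_j)W_{j-1}$, and
$$\mathbb E[\min(1,W_j)\mid\mathcal G_{j-1}]\le\min\big(1,(1+\Delta_j)W_{j-1}\big)\le\min(1,W_{j-1})+\Delta_j .$$
Taking expectations, iterating and using (A1), we obtain
$$\mathbb P\Big(\sum_jU_j\ge u\Big)\le\mathbb E\min(1,W_K)\le W_0+\sum_j\mathbb E\Delta_j\le e^{nv-u}+CnL^{-b-1}.$$
A union bound over the two signs and the $2^N$ classes finishes the proof. $\square$

**Proof of Lemma 4.** Treat $Z_{\mathbf i}\mathbb 1_{\{|Y_{\mathbf i}|\le1\}}$ and $Z_{\mathbf i}\mathbb 1_{\{|Y_{\mathbf i}|>1\}}$ separately. We may then assume that $|Z_{\mathbf i}|\le C\mathbb 1_B(X_{\mathbf i})$ for all $\mathbf i$, or that $|Z_{\mathbf i}|\le C|Y_{\mathbf i}|\mathbb 1_B(X_{\mathbf i})$ for all $\mathbf i$. In both cases (C3) gives
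$$\mathbb E|Z_{\mathbf i}|^r\le C\varphi\quad(1\le r\le q),\qquad\mathbb E|Z_{\mathbf i}Z_{\mathbf j}|\le C\,\mathbb P(X_{\mathbf i},X_{\mathbf j}\in B)\quad(\mathbf i\ne\mathbf j).\tag{A2}$$

Because $\gamma>\gamma_*$, we can choose $\rho$ with
$$\rho(b+1)>2,\qquad\gamma(q-2)/2-\rho(q-1)>1.\tag{A3}$$
Set $\ell=\lceil n^{\rho/N}\rceil$, $L=\ell^N$ and $T=1/(2\varepsilon L)$. Write $Z_{\mathbf i}=Z_{\mathbf i}'+Z_{\mathbf i}''$, where $Z_{\mathbf i}'=Z_{\mathbf i}\mathbb 1_{\{|Z_{\mathbf i}|\le T\}}$. The variables $Z'_{\mathbf i}$ also satisfy (A2).

*The variance.* For $\mathbf i\ne\mathbf j$, put $R=\|\mathbf i-\mathbf j\|^N$. Then
$$|\operatorname{Cov}(Z_{\mathbf i}',Z_{\mathbf j}')|\le C\begin{cases}\varphi^{1+1/a},&R\le\varphi^{-1/a},\\ \varphi^2+R^{-b},&\varphi^{-1/a}<R\le\varphi^{-1},\\ \varphi^{1/2}R^{-b/2},&R>\varphi^{-1}.\end{cases}$$
The first two lines follow from (A2), with the joint probability bounded by (C3) and by (1), respectively. The third is (4) with $r=4$.

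For fixed $\mathbf i$ and $t\ge1$, at most $Ct$ sites $\mathbf j$ have $R\le t$, and $\sum_{\mathbf j:R>t}R^{-\eta}\le Ct^{1-\eta}$ for each fixed $\eta>1$. The three ranges therefore contribute at most
$$C\varphi,\qquad C\big(\varphi+\varphi^{(b-1)/a}\big),\qquad C\varphi^{(b-1)/2}.$$
Each is $O(\varphi)$, since $a\le b-1$ and $b>5$. Together with $\operatorname{Var}Z'_{\mathbf i}\le C\varphi$, this gives $\operatorname{Var}(\sum_{\mathbf i\in Q}Z_{\mathbf i}')\le C_0\varphi|Q|$ for all $Q\subset I_{\mathbf n}$, with a constant $C_0$.

*The truncated part.* Apply Lemma 3 to $\xi_{\mathbf i}=\varepsilon(Z_{\mathbf i}'-\mathbb EZ_{\mathbf i}')$, for which $|\xi_{\mathbf i}|\le 2\varepsilon T=1/L$ and $nv=C_0m\varepsilon^2=C_0\ln n$. With $u=(C_0+2)\ln n$,
$$\mathbb P\Big(\varepsilon\Big|\sum_{\mathbf i}(Z_{\mathbf i}'-\mathbb EZ_{\mathbf i}')\Big|\ge2^N(C_0+2)\ln n\Big)\le Cn^{-2}+Cn^{1-\rho(b+1)}.$$

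*The remainder.* By (A2), $\mathbb E|Z_{\mathbf i}''|\le C\varphi T^{1-q}$. Markov's inequality gives
$$\mathbb P\Big(\varepsilon\Big|\sum_{\mathbf i}(Z_{\mathbf i}''-\mathbb EZ_{\mathbf i}'')\Big|\ge1\Big)\le Cm\varepsilon^qL^{q-1}\le C(\ln n)^{q/2}\,n^{\rho(q-1)-\gamma(q-2)/2}.$$

Both bounds are summable by (A3). Since $(\ln n)/(m\varepsilon)=\varepsilon$, the lemma follows. $\square$

## Appendix B

**Proof of Proposition 1.** We work in the setting of Section 5. The field is a lattice version of the classical Boolean model: on rare random cubes, the regressors are close to $0$ and the responses share a sign.

*Exponents.* We choose $\rho,\sigma>0$, $\omega\ge0$ and $q'>q$ such that

1. $\sigma>b\rho$;
2. $\sigma>(1-\gamma)(1+1/a)$;
3. $\sigma>1-\gamma+q'\omega$;
4. $\omega=0$ or $\sigma>2(1-\gamma)+2\omega$;
5. $\sigma+\rho\le2$;
6. $\omega+\rho+\frac12(1-\sigma-\rho)_+>\gamma/2$.

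If $a>b-1$, pick $\sigma_0$ and $\rho_0$ with
$$1+1/a<\sigma_0<b/(b-1),\qquad\sigma_0-1<\rho_0<\sigma_0/b.$$
Then $\sigma=(1-\gamma)\sigma_0$, $\rho=(1-\gamma)\rho_0$, $\omega=0$ and any $q'>q$ satisfy conditions 1–6.

If $\gamma<\gamma_*$, start from $\rho=2/(b+1)$, $\sigma=2-\rho$, $\omega=\gamma/2-\rho$ and $q'=q$. Here $\omega>0$, because $\gamma(b+1)>5$. Conditions 2–4 hold strictly, condition 3 being equivalent to $\gamma<\gamma_*$. Decrease $\rho$ slightly, keeping $\sigma=2-\rho$. Then take $\omega$ slightly above $\gamma/2-\rho$ and $q'$ slightly above $q$. All six conditions now hold.

In both cases, conditions 1 and 5 give $\rho<1$.

*Construction.* Let $\mu$ be the law of an independent pair $(X,Y)$, where $\mathbb P(X<r)=r^{1-\gamma}$ on $[0,1]$, and $Y$ is symmetric with $\mathbb P(|Y|>y)=y^{-q'}$ for $y\ge1$. Take $\lambda=1/n$, so that $m=n^\gamma$. Any field with marginal $\mu$ satisfies (C1), (C2), (C4), (C5) and the $q$th moment bound in (C3). Put
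$$t_k=2^{kN},\qquad\ell_k=\lceil t_k^{\rho/N}\rceil,\qquad u_k=t_k^{-\sigma},\qquad\varphi_k=(kt_k)^{\gamma-1},$$
$$A_k=\{(z,y):z<1/(kt_k),\ t_k^\omega\le|y|\le2t_k^\omega\},\qquad f_k=\mathbb 1_{A_k}/\mu(A_k).$$
Since $\mu(A_k)=(1-2^{-q'})\varphi_kt_k^{-q'\omega}$, condition 3 provides $k_0\ge1$ with
$$\sum_{k\ge k_0}u_k\le\sum_{k\ge k_0}\frac{u_k}{\mu(A_k)}\le2^{-N-2}.\tag{B1}$$

For each $k\ge k_0$, declare each translate of $\{1,\dots,\ell_k\}^N$ *active at level $k$* with probability $u_k\ell_k^{-N}$, and give it a fair sign. All these choices are independent. Almost surely, each site lies in finitely many active cubes. Its *owner* is the one of highest level, with ties broken lexicographically. The *level* of a site is that of its owner, or $0$ if it has none.

Let $\pi_k$ be the probability that a site has level $k$. Then $\pi_k\le u_k$ for $k\ge k_0$. By (B1),
$$f_0=\frac1{\pi_0}\Big(1-\sum_{k\ge k_0}\pi_kf_k\Big)$$
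is a probability density with respect to $\mu$, with values in $[1/2,2]$.

At a site of level $k$, draw $(X_{\mathbf i},|Y_{\mathbf i}|)$ as under $f_k\mu$, using independent randomness at each site. Give $Y_{\mathbf i}$ the sign of its owner, or an independent fair sign if it has no owner. The resulting field is strictly stationary with marginal $\mu$.

*Mixing.* Let $A,A'$ be at distance $r>0$, with $|A|\le|A'|$. Delete all cubes meeting $A'$ and rebuild the field on $A$. The result is independent of the original field on $A'$. It differs from the original field on $A$ only if an active cube meets both sets. This event has probability at most $|A|\psi(r)$, where
$$\psi(r)=\sum_{k\ge k_0:\ \sqrt N\ell_k\ge r}u_k .$$
Thus (1) holds, the case $r=0$ being covered by enlarging $C$. By condition 1, $\sum_ii^\delta\psi(i)\le C\sum_ku_k\ell_k^{Nb}<\infty$, which is (2).

*The pair conditions.* Fix $\mathbf i\ne\mathbf j$, let $\pi_{kk'}$ be the joint law of their levels, and set $u_0=1$. We have $\pi_{00}\ge3/4$, $\pi_{kk}\le u_k$, and $\pi_{kk'}\le u_ku_{k'}$ for $k\ne k'$. By (B1), the joint density of $(X_{\mathbf i},|Y_{\mathbf i}|)$ and $(X_{\mathbf j},|Y_{\mathbf j}|)$, relative to the product of the marginals, has the form
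$$g+\sum_{k\ge k_0}\pi_{kk}\,f_k\otimes f_k,\qquad c\le g\le C.\tag{B2}$$
Hence, by condition 2,
$$0<\mathbb P(X_{\mathbf i},X_{\mathbf j}\in B)\le C\varphi^2+\sum_{k\ge k_0}u_k\min(1,\varphi/\varphi_k)^2\le\varphi^{1+1/a}\Big(C+\sum_{k\ge k_0}u_k\varphi_k^{-1-1/a}\Big)\le C\varphi^{1+1/a}.$$

The relative density of $(X_{\mathbf i},X_{\mathbf j})$ is at least $c$, so the term $g$ contributes at most $C$ to $\mathbb E[|Y_{\mathbf i}Y_{\mathbf j}|\mid X_{\mathbf i},X_{\mathbf j}]$. The rest of (B2) contributes at most $4$ if $\omega=0$. Otherwise it contributes at most $C\sum_{k\ge k_0}u_kt_k^{2\omega}\varphi_k^{-2}$, which is finite by condition 4. Thus (C3) holds.

*The design matrix.* Let $Z_{\mathbf i}\in[0,1]$ be an entry of $\mathcal E_{\mathbf i}V_{\mathbf i}V_{\mathbf i}^\top$, and fix $\eta\in(0,1)$. Apply Lemma 3 with $\ell=\lceil m^{1/(2N)}\rceil$ and $\xi_{\mathbf i}=\eta(Z_{\mathbf i}-\mathbb EZ_{\mathbf i})/L$. The Cauchy–Schwarz inequality allows $v=\eta^2\varphi/L$. Taking $u=2\eta^2m/L$ and using $\gamma(b+1)>5$, we get
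$$\mathbb P\Big(\Big|\sum_{\mathbf i}(Z_{\mathbf i}-\mathbb EZ_{\mathbf i})\Big|\ge2^{N+1}\eta m\Big)\le Ce^{-\eta^2m/L}+Cnm^{-(b+1)/2}=O(n^{-3/2}).$$
By Lemma 2, $D_{\mathbf n}$ therefore lies in any fixed neighborhood of $D$ with probability $1-O(n^{-3/2})$.

*Failure of the rate.* Fix $\zeta\in(1,2]$, let $k$ be large, and suppose that $2^k\le n_j<\zeta2^k$ for all $j$. Then $n\asymp t_k$. The number of active level-$k$ cubes contained in $I_{\mathbf n}$ is binomial with mean $M\asymp n^{1-\sigma-\rho}$. Let $J$ count those that meet no other active cube of level at least $k$. Each of these owns all its sites.

A level-$k$ cube meets at most $(2\ell_{k'})^N$ cubes of level $k'\ge k$, so (B1) gives $\mathbb EJ\ge M/2$. Also $\mathbb EJ^2\le M+M^2$. The Paley–Zygmund inequality
$$\mathbb P(J>\vartheta\,\mathbb EJ)\ge(1-\vartheta)^2\frac{(\mathbb EJ)^2}{\mathbb EJ^2},\qquad 0<\vartheta<1,$$
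and condition 5 yield
$$\mathbb P\big(J\ge\max(1,M/4)\big)\ge c\min(1,M)\ge c/n.$$
The lower bound $c/n$ persists if we also require $D_{\mathbf n}$ to lie in a small fixed neighborhood of $D$.

On this event, each level-$k$ site has $X_{\mathbf i}/\lambda<2^N/k$. Since the upper left entry of $D^{-1}$ is positive, its weight in (8) satisfies $w_{\mathbf i}\ge c/m$. Condition on everything except the signs. Then $\widehat\beta_1$ is a linear combination of independent fair signs, and at least $J$ of its coefficients exceed $cn^{\omega+\rho-\gamma}$. The fourth moment of such a sum is at most three times its squared variance. By the Paley–Zygmund inequality applied to its square, its modulus exceeds half its standard deviation with probability at least $3/16$. Consequently,
$$\mathbb P\Big(|\widehat\beta_1|\ge c\,n^{\omega+\rho+\frac12(1-\sigma-\rho)_+-\gamma}\Big)\ge\frac cn .$$

By condition 6, this threshold is of larger order than $\lambda+\varepsilon=O(n^{-\gamma/2}\sqrt{\ln n})$. For each large $k$ there are at least $ct_k$ such indices $\mathbf n$, all with side ratios below $\zeta$. Whatever constant is used in (7), each large $k$ thus contributes at least a fixed positive amount to the series of error probabilities. The series diverges. $\square$
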